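# Worst-case stability of pipelined training without stashing at the kinks of a rectifier network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holanda and Cunha showed that, in the continuum limit, pipelined training of a differentiable network is linearly stable at an interpolating minimum if $G<\pi/2$, where $G$ is the product of the learning rate, the round-trip delay and the largest eigenvalue of the tangent kernel. They also found that weight prediction raises this threshold. We determine how far these results extend to rectifier (ReLU) networks, in the same pipeline, which stores neither old weights nor old activations. For piecewise-linear blocks and readouts, no bound in terms of the tangent kernel exists: at every learning rate, some network with an exactly quadratic loss and an arbitrarily small kernel is unstable. The kernel must instead be maximized over activation patterns chosen independently in each block. With $G$ so defined, we find the exact worst-case threshold at every depth, for every time-invariant linear optimizer with exponentially fading memory. For gradient descent with $N$ blocks it is $4N/(4N+1)$, and no such optimizer reaches $1$. Finally, we give a two-layer leaky-rectifier network, with all weights trained, whose pipelined training does not approach gradient flow as the learning rate vanishes.

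## I. Introduction

A rectifier enters backpropagation through one bit, its mask, which records whether the unit is active. In synchronous training, all the masks of a backward pass come from a single forward pass. In a pipeline that stores nothing, the error meets a newer activation at each layer, and its masks may form a pattern that no forward pass produces.

Holanda and Cunha [1] describe such a pipeline as a field theory with a finite signal speed; activations are overwritten in the same way in Ref. [2]. They prove the bound $G<\pi/2$ for the linearized field equations, compute the gain from weight prediction, and recover synchronous training at infinite signal speed, which they call the Coulomb limit. Their linearization needs differentiable blocks, for which the mismatch between errors and activations drops out at first order near an interpolating minimum. At a kink it does not. Here we ask what remains of their results in that case.

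Rates and thresholds for delayed gradients of a quadratic loss are studied in Refs. [3–5]. Pipelines with inconsistent weights are studied in Refs. [6, 7], and pipelines with stashed weights in Ref. [8]. Closest to our mechanism is the work of Bolte and Pauwels [9]. They show that a rectifier program for the zero function can have a nonzero automatic derivative, and that synchronous training avoids the resulting artificial critical points for almost every initialization and step size (see also Ref. [10]). We use programs for zero as well. In a pipeline, however, they act whenever a kink is crossed, and the iterate need not land on it.

Results (i)–(iii) concern networks that are piecewise linear in parameters and activations jointly, the counterpart of the linearization in Ref. [1]. The worst case is taken over all widths, over blocks that may differ and may be frozen, and over piecewise-linear readouts. The optimizers are linear and time invariant, with exponentially fading memory. (i) With $G$ defined by a *mixed kernel*, which is the tangent kernel when no unit sits on a kink, we obtain the exact worst-case threshold of each optimizer (Sec. III). (ii) Above the threshold, there is an unstable network with the loss $\epsilon^2|w|^2/2$ for every small $\epsilon$, so that the tangent kernel cannot certify any learning rate (Sec. III C). (iii) Every such optimizer has a threshold below $1$, and gradient descent is optimal to within a factor $1+1/(4N)$ (Sec. IV and Table I). (iv) For a two-layer leaky-rectifier network with leak below $1/12$, on three data points, the Coulomb limit differs from gradient flow for an open set of initial weights (Sec. V).

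**Table I.** Thresholds of $G$ for deep pipelines with round trip $T$. The middle column is for a kernel concentrated at the input and is taken from Ref. [1], except for its last entry (Sec. IV B).

| Optimizer | Differentiable blocks | Worst case with kinks |
|---|---|---|
| Gradient descent | $\pi/2$ | $1$ |
| Gradient descent, prediction over $T/4$ | $1.819$ | below $2/(N+1)$ |
| Heavy ball, momentum time $2T$ | $1.075$ | $1/3$ |
| The same, prediction over $T$ | $2.166$ | $1/2$ |
| The same, prediction over $2T$ | $\pi/2$ | $1$ |
| Supremum over linear optimizers | $\infty$ | $1$ |

Several of our tools are borrowed. Euler's identity for rectifiers is the source of the balance laws of Ref. [11], and frequency-domain stability proofs for optimizers are developed in Ref. [12]. Counterexamples built on roots of unity appear in Ref. [13], and analytic interpolation is used to limit optimizers in Ref. [14]. Gradient descent is also known to be optimal under a restricted secant inequality and an error bound, without delays [15]. What we add is an inequality for the work done by an error that passes through inconsistent masks, and a network that saturates it for any given optimizer.

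Section II sets up the pipeline, Sec. III proves the threshold, and Sec. IV evaluates it. Section V treats the Coulomb limit and Sec. VI concludes. Appendix A gives a simpler network that diverges from rest.

## II. The pipeline at a kink

### A. The gradient of the pipeline

Consider a network with $N$ blocks and a readout,

$$
h_k=F_k(w_k,h_{k-1}),\qquad r=F_{N+1}(h_N),\qquad L=\tfrac12|r|^2, \tag{1}
$$

with a fixed input $h_0$ and all samples stacked. A residual block is $F_k=h+\Delta\tau f$. A block may have no parameters. The readout is affine for the squared error and contains a rectifier for the squared hinge loss.

Let $A_k=\partial F_k/\partial h_{k-1}$ and $B_k=\partial F_k/\partial w_k$, computed by automatic differentiation with $\mathrm{relu}'(0)=0$. At each tick, the pipeline of Ref. [1] performs simultaneously

$$
h_k\leftarrow F_k(w_k,h_{k-1}),\qquad \delta_k\leftarrow A_{k+1}^T\delta_{k+1},\qquad w_k\leftarrow w_k-\lambda g_k, \tag{2}
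$$

with $g_k=B_k^T\delta_k$ and $\delta_{N+1}=F_{N+1}(h_N)$.

We label quantities by the forward signal they belong to. Signal $m$ passes block $k$ at tick $m+k$, and $w^m$ denotes the parameters that it meets. Its activations and its residual $r^m$ are those of an ordinary forward pass at $w^m$.

Errors and activations move in opposite directions, so the error of signal $j$ reaches block $k$ together with signal

$$
m_k=j+2(N+1-k). \tag{3}
$$

The gradient that it delivers there is

$$
g_k^{m_k}=\big[A_{N+1}(w^{m_{N+1}})\cdots A_{k+1}(w^{m_{k+1}})\,B_k(w^{m_k})\big]^T r^j, \tag{4}
$$

where each argument names the forward pass on which the factor is evaluated.

### B. Linear optimizers

A *linear optimizer* replaces the last update in equation (2) by

$$
w^{m+1}=w^m-\lambda\sum_{l\ge0}p_l\,g^{m-l}. \tag{5}
$$

The $p_l$ are real and decay exponentially. We write $p(z)=\sum_l p_lz^l$ and normalize $p(1)=1$, so that $\lambda>0$ is the effective learning rate.

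The heavy ball with momentum $\beta$ and a look-ahead of $e$ steps has

$$
p(z)=\frac{(1-\beta)(1+e-ez)}{1-\beta z}, \tag{6}
$$

where $w$ denotes the predicted parameters, used in both passes. This covers gradient descent, Nesterov's method and linear weight prediction.

A *run* obeys equations (4) and (5) at all steps $m\ge0$. Its initial data are $w^m$ for $m\le0$ and $g^m$ for $m<0$, and their size $I$ is the supremum of their norms. A run *starts at rest* if these $w^m$ are equal and these $g^m$ vanish.

### C. Conical networks and the mixed kernel

We call a network *conical* if $h_0=0$ and every $F_k$ is built from linear maps and rectifiers, without constant terms. Minima, maxima and absolute values can be built in this way. The point $w=0$ is then an interpolating minimum.

Any network built from affine maps and rectifiers is conical near an interpolating minimum, in terms of the deviations from it. Units on a kink remain rectifiers, and all other units become linear. For blocks that multiply parameters by activations, the conical network is the first-order approximation, and Secs. III and IV are statements about that approximation.

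Since a rectifier equals its mask times its argument, conical networks obey Euler's identities

$$
h_k=B_kw_k+A_kh_{k-1},\qquad r=A_{N+1}h_N. \tag{7}
$$

A *mixed Jacobian* is a matrix

$$
\mathcal J=\big[\,A_{N+1}\cdots A_{k+1}B_k\,\big]_{k=1,\dots,N}
$$

in which each block, and the readout, is evaluated on the forward pass of its own, arbitrary parameter vector. There are finitely many mixed Jacobians, and we define

$$
\kappa_*=\max_{\mathcal J}\|\mathcal J\mathcal J^T\|,\qquad G=2N\lambda\kappa_* . \tag{8}
$$

If no unit sits on a kink, there is only one $\mathcal J$, and $G$ is the parameter of Ref. [1].

## III. The exact threshold

The optimizer enters through

$$
Q(z)=-\frac{z\,p(z)}{1-z}=-\frac{z}{1-z}+P(z),\qquad P(z)=\sum_{l\ge1}P_lz^l,\quad P_l=\sum_{i\ge l}p_i .
$$

On the unit circle, define the continuous functions

$$
S(z)=|(1+z)p(z)|^2,\qquad \Pi(z)=\tfrac12+\operatorname{Re}P(z),
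$$

so that $\Pi=\operatorname{Re}Q$ for $z\ne1$. Let

$$
\Gamma_N(p)=\max_\mu\left[N\Big(\int S\,d\mu\Big)^{1/2}+\int\Pi\,d\mu\right], \tag{9}
$$

where $\mu$ ranges over the nonnegative measures of mass at most $1$ on the circle. The worst-case threshold is $G_c=2N/\Gamma_N(p)$, in the following sense.

**Theorem 1.** *Fix $N\ge1$, a linear optimizer $p$ and $\lambda>0$.*

*(a) For every conical network with $\lambda\kappa_*\Gamma_N(p)<1$, there is a constant $C$ such that every run obeys*

$$
\sup_m|w^m|^2+\sum_{m\ge0}|r^m|^2\le C I^2 .
$$

*(b) Let $\bar\kappa>0$ satisfy $\lambda\bar\kappa\,\Gamma_N(p)>1$. For every sufficiently small $\epsilon>0$, there is a conical network with $\kappa_*\le\bar\kappa$ and all parameters in its first block that computes exactly $r=\epsilon w$, and for which equations (4) and (5) have a nonzero solution with $|w^m|=R^m|w^0|$ for all integers $m$, where $R>1$.*

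The solution in (b) has arbitrarily small initial data if it is started early enough. It plays the role of a growing normal mode in Ref. [1]. We make no claim at equality.

### A. The work of an error signal

Collect the gradients delivered by the error of signal $j$, and the parameters that this error meets:

$$
\tilde g^j=(g_k^{m_k})_{k=1}^N,\qquad \tilde w^j=(w_k^{m_k})_{k=1}^N .
$$

Write $w_{\le k}$ for the parameters of the first $k$ blocks. *In every conical network, $|\tilde g^j|\le\sqrt{\kappa_*}\,|r^j|$ and*

$$
\tilde g^j\cdot\tilde w^j\ \ge\ |r^j|^2-\sqrt{\kappa_*}\,|r^j|\sum_{k=1}^N\big|w_{\le k}^{m_k}-w_{\le k}^{m_k-2}\big| . \tag{10}
$$

*Proof.* By equation (4), $\tilde g^j=\mathcal J^Tr^j$ for a mixed Jacobian, which gives the first bound.

Let $\delta_k$ be the error of signal $j$ at block $k$. Equation (7) gives

$$
g_k^{m_k}\cdot w_k^{m_k}=\delta_k\cdot h_k(w^{m_k})-\delta_{k-1}\cdot h_{k-1}(w^{m_k}),\qquad |r^j|^2=\delta_N\cdot h_N(w^j).
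$$

Summing over $k$, with $h_0=0$ and $m_{k+1}=m_k-2$, we get

$$
\tilde g^j\cdot\tilde w^j=|r^j|^2+\sum_{k=1}^N\delta_k\cdot\big[h_k(w^{m_k})-h_k(w^{m_k-2})\big].
$$

For fixed $\delta_k$, the function $w\mapsto\delta_k\cdot h_k(w)$ is continuous and depends only on $w_{\le k}$. Any segment splits into finitely many pieces on which all masks are constant. On each piece the function is linear, and its coefficient vector consists of the first $k$ blocks of $\mathcal J^Tr^j$ for some mixed Jacobian. Its Lipschitz constant is therefore at most $\sqrt{\kappa_*}\,|r^j|$, which proves equation (10). ∎

The pull toward the minimum is thus reduced in proportion to the length of the path that the parameters cover while the error travels. The number of kinks does not enter.

### B. Stability below the threshold

We prove part (a). The implied constants may depend on the network, $p$ and $\lambda$, but not on the run or on the horizon $J$ below.

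The sequences $\tilde w^j$ and $\tilde g^j$ obey equation (5) for $j\ge0$. Their initial data are $O(I)$, since they involve only a fixed number of steps of the run.

Fix $J\ge0$, and put $f^j=\tilde g^j$ for $0\le j\le J$ and $f^j=0$ otherwise. Define

$$
\rho^2=\sum_{j=0}^J|r^j|^2,\qquad \Sigma=\sum_jf^j,\qquad \Big|\sum_jf^je^{ij\phi}\Big|^2\frac{d\phi}{2\pi}=\kappa_*\rho^2\,d\mu .
$$

By Parseval's identity and $|f^j|\le\sqrt{\kappa_*}|r^j|$, the measure $\mu$ has mass at most $1$. If $\kappa_*\rho^2=0$, we take $\mu=0$.

For $j\le J+1$, linearity gives $\tilde w^j=y^j+\zeta^j$ with

$$
y^j=-\lambda\sum_{i<j}f^i+\lambda\sum_{l\ge1}P_lf^{j-l}. \tag{11}
$$

Indeed, $y^{j+1}-y^j=-\lambda\sum_lp_lf^{j-l}$. The remainder $\zeta^j$ is the response to the initial data. It is $O(I)$, and for $j\ge0$ its increments $-\lambda\sum_{l>j}p_l\tilde g^{j-l}$ are bounded by $O(I)$ times a decaying exponential. Separating its limit from its decaying part gives $\sum_jf^j\cdot\zeta^j=O(I)(|\Sigma|+\rho)$.

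Parseval's identity applied to equation (11) yields

$$
\sum_jf^j\cdot y^j=-\frac\lambda2|\Sigma|^2+\lambda\kappa_*\rho^2\!\int\Pi\,d\mu,\qquad
\sum_j|y^j-y^{j-2}|^2=\lambda^2\kappa_*\rho^2\!\int S\,d\mu .
$$

For $l\le k$, equation (3) gives $w_l^{m_k}=\tilde w_l^{\,j-2(k-l)}$, and this index does not exceed $j$. Hence, for each $k$,

$$
\Big(\sum_{j=0}^J\big|w_{\le k}^{m_k}-w_{\le k}^{m_k-2}\big|^2\Big)^{1/2}
\le\Big(\sum_{j=-2N}^J|\tilde w^j-\tilde w^{j-2}|^2\Big)^{1/2}
\le\lambda\sqrt{\kappa_*}\,\rho\Big(\int S\,d\mu\Big)^{1/2}+O(I).
$$

We now sum equation (10) over $0\le j\le J$ and apply the Cauchy–Schwarz inequality for each $k$. With the definition (9), this gives

$$
\big(1-\lambda\kappa_*\Gamma_N\big)\rho^2+\frac\lambda2|\Sigma|^2\le O(I)\,(\rho+|\Sigma|).
$$

Thus $\rho$ and $|\Sigma|$ are $O(I)$, uniformly in $J$. By equation (11), so is $\tilde w^{J+1}$. ∎

### C. A growing mode above the threshold

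We prove part (b). We first choose a slowly expanding spiral that solves equation (5), and then build a network that supplies the required gradients. Rescaling the readout reduces the claim to $\bar\kappa=1$.

*The frequencies.* By continuity, the bracket in equation (9) exceeds $1/\lambda$ for some measure of mass less than $1$ with finitely many atoms, of weights $c_a^2>0$ at points $z_a$, $a=1,\dots,n$. We may take the $z_a$ to be roots of unity with $z_a\ne\pm1$ and $p(z_a)\ne0$. Put

$$
\Delta=\lambda\Big(\int S\,d\mu\Big)^{1/2}>0,\qquad E=1-\lambda\int\Pi\,d\mu,
$$

so that $E<N\Delta$.

We may also assume $E>0$. To see this, multiply all $c_a$ by $t\in[0,1]$. Then $N\Delta-E$ goes continuously from $-1$ to a positive value. At its last zero $E=N\Delta>0$, and we take $t$ slightly larger.

Finally, fix $s<1$ and $\eta$ with

$$
0<\eta<s\Delta-E/N. \tag{12}
$$

*The spiral.* The parameters are $w=(u,v)\in\mathbb R\times\mathbb C^n$, with the real scalar product. For $0<|z|<1$, the pair $g^m=z^{-m}$, $w^m=\lambda Q(z)z^{-m}$ solves equation (5). With $R=1+\epsilon^3$, so does

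$$
w^m=R^m(1/\epsilon,\ \xi^m),\qquad g^m=R^m(g_0,\ \theta^m), \tag{13}
$$

where

$$
\theta_a^m=c_az_a^{-m},\qquad \xi_a^m=\lambda Q(z_a/R)\,\theta_a^m,\qquad g_0=-\frac{\epsilon^2}{\lambda\,p(1/R)} .
$$

The norm $|\xi^m|$ is constant, so $|w^m|=R^m|w^0|$. Let $q$ be the least common multiple of the orders of the $z_a$. For small $\epsilon$, the sequence $\xi^m$ has period $q$ and takes $q$ distinct values.

As $\epsilon\to0$, it tends to a sequence $\bar\xi^m$ with

$$
|\bar\xi^m-\bar\xi^{m-2}|=\Delta,\qquad \theta^m\cdot\bar\xi^m=1-E. \tag{14}
$$

*The kinks.* Write $Y=\epsilon u$. For each $j$, with $m_k$ as in equation (3), define the linear forms

$$
\begin{aligned}
\chi_{0,j}(w)&=Y-R^{-j}g^{m_1}\cdot w+\epsilon^2\,\xi^j\cdot v,\\
\chi_{k,j}(w)&=E_kY+\frac s\Delta\big(\bar\xi^{m_k}-\bar\xi^{m_{k+1}}\big)\cdot\big(v-Y\bar\xi^{m_k}\big),\qquad 1\le k\le N,
\end{aligned}
\tag{15}
$$

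where $E_k=\eta+(N+1-k)E/N$. They depend only on $j$ modulo $q$.

By equation (14), as $\epsilon\to0$,

$$
R^{-j}\chi_{0,j}(w^{m_1})\to E,\qquad R^{-j}\chi_{k,j}(w^{m_k})\to E_k,\qquad R^{-j}\chi_{k,j}(w^{m_{k+1}})\to E_k-s\Delta .
$$

All $E_k$ are positive and $E<E_1$. Equation (12) gives $E_{k-1}-s\Delta<E_k$ for $2\le k\le N$, and $E_N-s\Delta<0$. For small $\epsilon$, all $j$ and $1\le k\le N$, it follows that

$$
\chi_{0,j}(w^{m_1})>0,\qquad \mathrm{relu}\,\chi_{k-1,j}(w^{m_k})<\chi_{k,j}(w^{m_k}),\qquad \chi_{N,j}(w^j)<0. \tag{16}
$$

*The network.* The state $h_k$ consists of a copy of $w$ and $q$ numbers $\nu_{k,j}\ge0$, given by

$$
\nu_{0,j}=\mathrm{relu}\,\chi_{0,j}(w),\qquad \nu_{k,j}=\min\big(\nu_{k-1,j},\ \mathrm{relu}\,\chi_{k,j}(w)\big).
$$

Block $1$ holds the parameters and computes $\nu_0$ and $\nu_1$. Block $k\ge2$ passes on the copy of $w$ and computes $\nu_k$.

For the readout, let $\omega_j(w)=\varrho Y-\|v-Y\xi^j\|_1$, with the $\ell^1$ norm taken in real coordinates. The open cone $C_j=\{\omega_j>0\}$ contains $w^j$. For small $\varrho>0$, these $q$ cones are disjoint and $\chi_{N,j}<0$ on $C_j$. Set

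$$
r=\Big(Y+\sum_{j=0}^{q-1}\big[\mathrm{relu}(\omega_j-\nu_{N,j})-\mathrm{relu}\,\omega_j\big],\ \ \epsilon v\Big). \tag{17}
$$

On $C_j$ we have $\nu_{N,j}=0$. Outside $C_j$, both rectifiers of the $j$th bracket are inactive. Every bracket therefore vanishes on every forward pass, and $r=\epsilon w$.

*The mixed kernel.* The rows of a mixed Jacobian other than the first form the map $w\mapsto\epsilon v$. If the readout is evaluated outside all the cones, the first row is $\nabla Y$.

If it is evaluated in $C_j$, both rectifiers of the $j$th bracket are active and the derivatives of $\omega_j$ cancel. The first row is then the mixed derivative of $Y-\nu_{N,j}$. Each minimum passes on the derivative of one of its arguments, so this row is $\nabla Y$ or $\nabla(Y-\chi_{k,j})$ for some $k$.

As $\epsilon\to0$, the norms of these rows tend to $0$, to $s$ for $k\ge1$, and to $(\sum_ac_a^2)^{1/2}$ for $k=0$. All three limits are below $1$, so $\kappa_*<1$ for small $\epsilon$.

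*The gradients on the spiral.* The error of signal $j$ leaves the readout at $w^j\in C_j$ and enters channel $j$. At block $k$ it meets $w^{m_k}$, where equation (16) gives

$$
\nu_{k-1,j}\le\mathrm{relu}\,\chi_{k-1,j}<\mathrm{relu}\,\chi_{k,j}.
$$

Every minimum along its way therefore selects the first argument. In block $1$, the rectifier of $\chi_{0,j}$ is active. The first row of the Jacobian in equation (4) is thus $\nabla(Y-\chi_{0,j})$.

Since $r^j=R^j(1,\epsilon\xi^j)$, the delivered gradient is

$$
R^j\nabla(Y-\chi_{0,j})+(0,\ \epsilon^2R^j\xi^j)=g^{m_1}
$$

by equation (15). The spiral (13) solves equation (4) as well as equation (5). ∎

*Linear readout.* The kinks of the readout can be removed at the price of one block. Make equation (17) an additional block, followed by the identity. The residual in equation (4) is then two steps older. This is compensated by replacing $R^{-j}$ and $\xi^j$ in $\chi_{0,j}$ by $R^{2-j}$ and $\xi^{j-2}$, which changes none of the limits above. For the plain squared error and $N\ge2$ blocks, part (b) therefore holds with $\Gamma_{N-1}$ in place of $\Gamma_N$.

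## IV. Momentum and weight prediction

### A. A ceiling for all linear optimizers

Prediction lowers $\Pi$ at low frequencies, but it also changes the path length, through $S$. Causality prevents any appreciable net gain.

**Theorem 2.** *Every linear optimizer has*

$$
\Gamma_N(p)\ \ge\ N+\sqrt{N^2+1/4}\ >\ 2N, \tag{18}
$$

*and hence $G_c<1$. Gradient descent has $\Gamma_N=2N+\frac12$, that is, $G_c=4N/(4N+1)$.*

*Proof.* The function $\Phi(z)=N(1+z)p(z)+\frac12+P(z)$ is analytic on a neighborhood of the closed unit disk. Taking unit point masses in equation (9) gives $\Gamma_N\ge\operatorname{Re}\Phi$ on the circle. By the maximum principle, the same holds inside.

Now write

$$
\Phi(z)=\frac12+\frac z{1-z}+p(z)\Big[N(1+z)-\frac z{1-z}\Big].
$$

The bracket vanishes at the point $z_0\in(0,1)$ with $Nz_0=\sqrt{N^2+1/4}-\frac12$. There $\Phi(z_0)=\frac12+N+Nz_0$ for every optimizer, which is equation (18).

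For $p=1$, we have $\Pi=\frac12$ and $S\le4$, with equality at $z=1$. ∎

The unstable network trains only its first block. The ceiling therefore also applies to optimizers that vary with depth, such as the proportional look-ahead of Ref. [1], with $\lambda$ and $p$ those of the first block.

### B. The heavy ball and the look-ahead

If all $p_l\ge0$, both $S$ and $\Pi$ take their positive maxima at $z=1$, and $\Gamma_N=2N+\frac12+p'(1)$. For equation (6), this is the case when $0\le e\le\beta/(1-\beta)$, and then

$$
\Gamma_N=2N+\frac12+\frac\beta{1-\beta}-e. \tag{19}
$$

*The momentum time adds to the delay, and a look-ahead up to that time removes only this addition.* With a momentum time of $M$ round trips and a look-ahead of $b\le M$ round trips, $G_c\to1/(1+M-b)$ as $N\to\infty$.

Without momentum, $p=1+e(1-z)$. At $z=i$ we have $\Pi=\frac12$ and $S=(2e+1)^2+1$, so that

$$
G_c<\frac2{2e+1}.
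$$

The prediction over a quarter of the round trip, $e=N/2$, raises the threshold to $1.819$ in Ref. [1]. With kinks, it lowers the worst-case threshold below $2/(N+1)$.

For differentiable blocks there is no ceiling. With the kernel at the input and $b=2$, the characteristic equation of Ref. [1] is

$$
Mz^2+z+G(1+2z)e^{-z}=0 .
$$

It is stable for small $G>0$ and can lose stability only through a root $z=iy$ with $y>0$, where $G(1+2iy)e^{-iy}=My^2-iy$. For $y\le1$, the imaginary part of the left side is positive, since $\tan y<2y$. For $y>1$, comparing moduli gives $G>M/\sqrt5$. The threshold is thus at least $M/\sqrt5$, which is unbounded.

### C. The cost in training time

The ceiling also limits the speed of training. Suppose an optimizer is stable on all conical networks with $\kappa_*\le\bar\kappa$, so that $\lambda<1/(2N\bar\kappa)$. Run it from rest, with $w^0\ne0$, on the linear network $r=\sqrt{\kappa_0}\,w$ with one parameter in the first block.

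If $|w^m|\le Cx^m|w^0|$ with $0<x<1$, summing equation (5) gives $w^0=\lambda\kappa_0\big(2Nw^0+\sum_{m\ge0}w^m\big)$. Hence

$$
\frac C{1-x}>2N\Big(\frac{\bar\kappa}{\kappa_0}-1\Big).
$$

At a bounded prefactor $C$, the relaxation time grows linearly with the condition number. The square-root dependence that is attainable with delayed exact gradients [3] is not available to such an optimizer.

## V. Failure of the Coulomb limit

The networks of Sec. III C are designed for a given learning rate, and their minimum lies on a kink. Inconsistent masks also affect a fixed, ordinary network at arbitrarily small learning rates. By Ref. [1], the signal speed is proportional to $1/\lambda$, so this is the Coulomb limit at fixed depth.

Let $\sigma(z)=\max(z,\alpha z)$ be the leaky rectifier, with $\sigma'(0)=\alpha$. Take the two blocks

$$
h_1=\sigma(v_1x+v_2),\qquad h_2=\sigma(a h_1),
$$

and train $w=(v_1,v_2,a)$ with the squared error on the inputs $x=-1,0,1$ and the targets $-12,1,8$.

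For $a<0$, the two kinks cancel, whatever the values of the weights. The output is then the line $b_1x+b_2$ with $b=\alpha av$, and the loss is the polynomial

$$
L=3+(b_1-10)^2+\tfrac32(b_2+1)^2. \tag{20}
$$

**Theorem 3.** *Let $0<\alpha<1/12$, and let $w^0$ lie in the nonempty open set where $a<-|v|$, $v_2<0$ and $L<5$. Along gradient flow from $w^0$, the loss tends to $3$. Pipelined gradient descent started at rest from $w^0$ obeys, for every fixed training time $t>0$,*

$$
\liminf_{\lambda\to0}L\big(w^{\lfloor t/\lambda\rfloor}\big)\ge\tfrac92 .
$$

*Proof.* Gradient flow conserves $a^2-|v|^2$, whose initial value we call $c_0>0$. It gives $\dot b=-\alpha^2(a^2\,\mathbb I+vv^T)\nabla_bL$ with $a^2\ge c_0$, so $L\to3$.

For the pipeline, consider the compact set

$$
\Omega=\{a<0,\ \ L\le6,\ \ c_0/2\le a^2-|v|^2\le2c_0\}.
$$

On $\Omega$ we have $b_1>8$ and $|b_2|<3$, so the samples $x=\pm1$ stay away from their kinks. Until the run leaves $\Omega$, its steps are $O(\lambda)$, and those of $v_1$ and $a$ are true gradient steps up to $O(\lambda^2)$.

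For the bias, equation (4) gives

$$
v_2^{m+1}-v_2^m=\lambda|a|\big[\alpha(2b_2+4)+\pi_m(b_2-1)\big]+O(\lambda^2),\qquad \pi_m=\sigma'(v_2^m)\,\sigma'(-v_2^{m-2}).
$$

Here $\pi_m=1$ if $v_2^{m-2}<0<v_2^m$, and $\pi_m\le\alpha$ otherwise. The true gradient corresponds to $\pi_m=\alpha$, which holds when both values are negative. Where $v_2=O(\lambda)$, the step is $\lambda|a|(4\alpha-\pi_m)+O(\lambda^2)$.

Suppose that $v_2^m<0$ and that the next three values are nonnegative. All four are then $O(\lambda)$, and for small $\lambda$ there are two cases.

- If one of $\pi_m,\pi_{m+1},\pi_{m+2}$ equals $1$, the three steps add up to at most $\lambda|a|(12\alpha-1)+O(\lambda^2)<0$. This contradicts $v_2^{m+3}\ge0$.
- If none equals $1$, all three steps are positive. Then $v_2^{m+2}>0$, so $\pi_{m+2}=1$, again a contradiction.

Hence $v_2\le O(\lambda)$ until the run leaves $\Omega$.

Interpolate the runs linearly in the time $m\lambda$, and stop them at time $t$ or on leaving $\Omega$. They are uniformly Lipschitz. Any sequence $\lambda\to0$ thus has a subsequence along which the paths and the stopping times converge.

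Up to the limiting stopping time, the limit path has $v_2\le0$. Its components $v_1$ and $a$ follow the gradient. So does $v_2$ where $v_2<0$, while $\dot v_2=0$ almost everywhere on $\{v_2=0\}$. It follows that $a^2-|v|^2=c_0$ and $\dot L=-|\dot w|^2$ almost everywhere.

The limit path therefore stays in the interior of $\Omega$, and for small $\lambda$ the runs do not leave $\Omega$ before time $t$. Finally, $v_2\le0$ means $b_2\ge0$, and equation (20) gives $L\ge9/2$. ∎

The plane $v_2=0$ acts as a wall, although the loss is smooth there and decreases across it.

## VI. Conclusion

For piecewise-linear networks trained without stashing, the stability bound of Ref. [1] survives with two changes, and both are necessary in the worst case. The tangent kernel is replaced by the mixed kernel, and the constant $\pi/2$ is replaced by $1$ for deep pipelines. No linear optimizer improves this constant. The agreement with synchronous training at small learning rates can fail as well, already for two leaky rectifiers.

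Several questions remain open. Our threshold is a worst case over networks, and we have not estimated how far the mixed kernel exceeds the tangent kernel in typical trained networks. For blocks that multiply parameters by activations, Theorem 1 concerns only the first-order dynamics. Adaptive and other nonlinear optimizers are not covered by Theorem 2.

## Appendix A: Divergence from rest

For gradient descent, one rectifier layer followed by max-pooling attains the constant $1$ as $N\to\infty$, with no prepared initial history.

Identify $\mathbb R^2$ with $\mathbb C$. Take an integer $q\ge\epsilon^{-2}$, and put $\eta=\pi/q$, $e_j=e^{2\pi ij/q}$ and $t_j=ie^{i\eta}e_j$. Sector $j$ is the closed cone of half-angle $\eta$ around $e_j$, and $t_j\cdot w\le0$ on it.

Block $1$ outputs its parameter $w\in\mathbb C$, and blocks $2,\dots,N-2$ are identities. Block $N-1$ computes the $q$ numbers $\epsilon\,e_j\cdot w-\mathrm{relu}(t_j\cdot w)$. Block $N$ takes their maximum, and the readout is the identity.

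Then $r=\epsilon\max_je_j\cdot w$, so the loss is convex, and the pooling selects a sector that contains $w$. The mixed Jacobians are $\epsilon e_j$ and $\epsilon e_j-t_j$, so $\kappa_*=1+O(\epsilon^2)$.

*Let $N\ge3$ and $(2N-\frac32)\lambda>1$, and let $\epsilon$ be small enough. Gradient descent started at rest diverges exponentially whenever $w^0\neq0$ and $0<\arg(w^0/e_j)<\eta$ for some $j$, that is, for half of all directions.*

*Proof.* With $n=2N-2\ge4$, equation (4) reads

$$
w^{m+1}=w^m+\lambda\,r^{m-n-2}\,(\vartheta_mt_j-\epsilon e_j).
$$

Here $j$ is the sector selected at $w^{m-n}$, and $\vartheta_m$ is $1$ if $t_j\cdot w^{m-n+2}>0$ and $0$ otherwise.

By induction, $|w^{m+1}/w^m-1|\le2\lambda\epsilon$. Indeed, the bound for the earlier steps gives $r^{m-n-2}=\epsilon|w^m|(1+O(\epsilon))$, which implies it for step $m$. The implied constants depend only on $N$ and $\lambda$.

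Let $\phi_m$ be the argument of $w^m$, continued along the run, and let $\psi_m=\phi_m-\phi_{m-n}=O(\epsilon)$. Since $\eta=O(\epsilon^2)$,

$$
\frac{w^{m+1}}{w^m}=1+\lambda\epsilon\rho_m\,e^{-i\psi_m}\big(i\vartheta_m-\epsilon+O(\epsilon^2)\big), \tag{A1}
$$

with a real factor $\rho_m=1+O(\epsilon)$. In particular, $\phi_{m+1}-\phi_m=\lambda\epsilon\vartheta_m+O(\epsilon^2)$.

We first show that some $\vartheta_m$ equals $1$. While the run stays in the interior of its initial sector $j$, it moves along $-e_j$. Its component along $ie_j$ is a positive constant, so the step lengths are bounded below. There is therefore a first $m$ with $t_j\cdot w^m\ge0$. The next step is again along $-e_j$, because $n\ge4$, and gives $t_j\cdot w^{m+1}>0$. Since $w^{m-1}$ is interior to sector $j$, we have $\vartheta_{m+n-1}=1$.

Next, if $\vartheta_m=1$, both $\phi_{m+1}-\phi_{m-1}$ and $\phi_{m+2}-\phi_m$ lie in $(2\eta,\pi)$. Hence $\vartheta_{m+n-1}=\vartheta_{m+n}=1$. The integers $n-1$ and $n$ are coprime, so $\vartheta_m=1$ for all large $m$.

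For large $m$ we then have $\psi_m=n\lambda\epsilon+O(\epsilon^2)$, and equation (A1) gives

$$
\Big|\frac{w^{m+1}}{w^m}\Big|^2=1+2\lambda\epsilon^2\Big[\big(2N-\tfrac32\big)\lambda-1\Big]+O(\epsilon^3).
$$

For small $\epsilon$, this is bounded below by a constant greater than $1$. ∎

## References

[1] N. L. Holanda and I. E. Cunha, Training time and depth as a 1+1 field theory of learning, arXiv:2611.40219 (2026).

[2] M. Malinowski, G. Świrszcz, J. Carreira, and V. Pătrăucean, Sideways: Depth-parallel training of video models, arXiv:2001.06232 (2020).

[3] Y. Arjevani, O. Shamir, and N. Srebro, A tight convergence analysis for stochastic gradient descent with delayed updates, arXiv:1806.10188 (2018).

[4] N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry, At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks?, arXiv:1909.12340 (2019).

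[5] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, DREAM: Delay-resistant acceleration with momentum, arXiv:2610.37444 (2026).

[6] B. Yang, J. Zhang, J. Li, C. Ré, C. R. Aberger, and C. De Sa, PipeMare: Asynchronous pipeline parallel DNN training, arXiv:1910.05124 (2019).

[7] A. Kosson, V. Chiley, A. Venigalla, J. Hestness, and U. Köster, Pipelined backpropagation at scale: Training large models without batches, arXiv:2003.11666 (2020).

[8] I. Ilin and P. Richtárik, Demystifying pipeline parallelism: First theory for PipeDream, arXiv:2606.03498 (2026).

[9] J. Bolte and E. Pauwels, A mathematical model for automatic differentiation in machine learning, arXiv:2006.02080 (2020).

[10] P. Bianchi, W. Hachem, and S. Schechtman, Convergence of constant step stochastic gradient descent for non-smooth non-convex functions, arXiv:2005.08513 (2020).

[11] S. S. Du, W. Hu, and J. D. Lee, Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced, arXiv:1806.00900 (2018).

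[12] L. Lessard, B. Recht, and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. **26**, 57 (2016).

[13] B. Goujaud, A. Taylor, and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291 (2023).

[14] W. Wu, J. Chen, M. R. Jovanović, and T. T. Georgiou, Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm, arXiv:2409.19882 (2024).

[15] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, arXiv:2203.00342 (2022).
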